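\documentclass{article}
\usepackage[a4paper,left=80pt,right=80pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{A Tomczak-Jaegermann theorem for martingales:\\
In dimension $d$, martingale type is attained\\ up to a constant in $d$ steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the martingale type and cotype constants of a $d$-dimensional normed space are attained, up to an absolute factor, by martingales with $d$ steps. We prove two sharper forms of this phenomenon, both uniform over all norms on $\R^d$. The first dominates any martingale with $\sum_i\E\norm{\xi_i}^2\le t$, with arbitrarily small error on convex $1$-Lipschitz functions, by a stopped walk with prescribed centered noise of variance one and predictable directions in the unit ball. On average the walk takes $t+O(d\log(2+t/d))$ steps for subgaussian noise, and $t+O(d+d^{1-2/q}t^{2/q})$ steps for noise with $q>2$ moments. The second compares walks of fixed length with Brownian integrals. As an application, we determine the best possible Fuk--Nagaev bound in every $d$-dimensional normed space, up to factors depending on $q$. This holds for $n\ge d$ steps, failure probability at most $1/4$, and moment bounds $\sigma n^{1/q-1/2}\le C_q\le\sigma$.
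\end{abstract}

\section{Introduction}

Tail bounds for vector-valued martingales are usually expressed through the \emph{smoothness} of the norm \citep{pinelis}. A recent example is the inequality of \citet{mf}, which extends results of \citet{fn} and \citet{rio}. Let $(M_k)_{k\le n}$ be a martingale in a $(2,D)$-smooth space, and suppose that the conditional second and $q$-th moments of its increments sum to at most $\sigma^2$ and $C_q^q$, where $q>2$. Then, with probability at least $1-u$,
\begin{equation}\label{eq:mf}
\max_{k\le n}\norm{M_k}\le D\sigma\sqrt{2\log(2/u)}+c_{q,D}\,C_q\,(2/u)^{1/q}.
\end{equation}

Given a particular norm on $\R^d$ and a sample size $n$, does the smoothness constant really have to appear? By the renorming theorem of \citet{pisier75}, the best smoothness constant among comparable norms is of the same order as the \emph{martingale type $2$ constant}. So some martingale has size $D\sigma$. However, the theorem gives no control over its length, which could be far larger than $n$.

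For independent sums, the corresponding question has a classical answer. \citet{tj} proved that the type $2$ constant of a $d$-dimensional space is attained, up to an absolute factor, on $d$ vectors; see \citet{koenig} for other exponents. Her argument concerns a fixed family of vectors. A martingale selects its increments from an exponentially large tree, and deleting one step changes all later ones. We are not aware of an earlier martingale analogue. The question also arises in online learning. The optimality theorem for mirror descent of \citet{sst} starts from a regret bound valid at all horizons, and its refinement by \citet{gsj} refers to the rate for large horizons.

In this paper we prove that $d$ steps suffice, for every martingale type and cotype (Theorem~\ref{thm:tj}). Consequently, for $n\ge d$, the smoothness constant is unavoidable in each individual space, and the right order of magnitude in \eqref{eq:mf} is $D\sigma+\sigma\sqrt{\log(1/u)}+C_qu^{-1/q}$, in the parameter range of Corollary~\ref{cor:fn}.

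Once the number of steps is much larger than $d$, even the constant factor disappears. A stopped walk driven by \emph{any} centered noise of variance one can match an arbitrary martingale on all convex Lipschitz functions with asymptotically the same variance budget (Theorem~\ref{thm:main}). For subgaussian noise, a budget $t$ is exceeded by only $O(d\log(2+t/d))$. For Rademacher noise, an excess of $d/4$ can be necessary.

For a fixed number of steps, we obtain a version of the nonlinear central limit theorem of \citet{peng}. For Lipschitz test functions, \citet{krylov20} proves the rate $n^{-1/6}$ in that theorem, and $n^{-1/4}$ under stronger moment conditions. The same two rates are known for approximation by piecewise constant controls \citep{krylov99,jpr}. These results cover nonconvex functions and more general dynamics than ours. For convex Lipschitz functions and scalar noise, Theorem~\ref{thm:fixed} gives $(d/n)^{1/3}$ under three moments, $(d/n)^{1/2}$ under symmetry and four moments, and $d\log n/n$ for Gaussian noise. These errors are measured in units of $D$ and have no further dependence on the norm.

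\section{Main Results}

Throughout, $(\X,\norm{\cdot})$ is a real normed space of dimension $d\ge1$, identified with $\R^d$, and $\Phi$ is the class of convex $1$-Lipschitz functions on $\X$. Discrete-time martingales start at $M_0=0$ and have increments $\xi_i=M_i-M_{i-1}$. The letters $C,c$ denote positive absolute constants, and $c_q,c_K,\dots$ denote constants depending only on their subscripts. All of them may change from line to line. We write $\gamma,\gamma_j$ for independent standard Gaussian variables and $\eps_i$ for independent Rademacher variables.

\begin{definition}[Martingale type and cotype]
Let $1<p\le2$ and $1/p+1/p'=1$. We write $D_{p,n}$ and $D^*_{p',n}$ for the smallest constants such that
\[
\E\norm{M_n}^p\le D_{p,n}^p\sum_{i=1}^n\E\norm{\xi_i}^p
\quad\text{and}\quad
\sum_{i=1}^n\E\norm{\xi_i}^{p'}\le (D^*_{p',n})^{p'}\,\E\norm{M_n}^{p'}
\]
for all martingales in $\X$ with $n$ steps. Their suprema over $n$ are $D_p$ and $D^*_{p'}$. From now on, $D:=D_2$.
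\end{definition}

A norm is $(2,D')$-smooth if $\norm{x+y}^2+\norm{x-y}^2\le2\norm x^2+2D'^2\norm y^2$ for all $x,y$. In that case $D\le D'$ \citep{pinelis}. Conversely, some norm within a factor $\sqrt2$ of $\norm\cdot$ is $(2,CD)$-smooth (Lemma~\ref{lem:extra}).

\begin{definition}[Walk with prescribed noise]
Let $\zeta$ be a real random variable with $\E\zeta=0$ and $\E\zeta^2=1$. A \emph{$\zeta$-walk} is a process $N_k=\sum_{i\le k}\zeta_iv_i$ on some filtered probability space. Here $\zeta_i$ is an $\F_i$-measurable copy of $\zeta$ independent of $\F_{i-1}$, and $v_i$ is $\F_{i-1}$-measurable with $\norm{v_i}\le1$. We allow $\F_0$ to be nontrivial.
\end{definition}

\begin{theorem}[Compression of martingales]\label{thm:main}
Let $(M_k)_{k\le m}$ be a martingale in $\X$, of any finite length, with $\sum_i\E\norm{\xi_i}^2\le t$. For every $\delta>0$, there are a $\zeta$-walk $N$ and a bounded stopping time $\tau$ such that
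\[
\E\tau\le t+r
\qquad\text{and}\qquad
\E\phi(M_m)\le\E\phi(N_\tau)+\delta\quad\text{for all }\phi\in\Phi.
\]
The excess $r$ can be chosen as follows.
\begin{enumerate}[label=(\alph*)]
\item For every $\lambda>0$, we may take $r=\lambda t+c_{\zeta,\lambda}\,d$.
\item If $\E|\zeta|^q\le K^q$ for some $q>2$, we may take $r=c_q\big(K^2d^{1-2/q}t^{2/q}+K^{2q/(q-2)}d\big)$.
\item If $\E\exp(\zeta^2/K^2)\le2$, we may take $r=c_K\,d\log(2+t/d)$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}.

\begin{remark}[Size of the excess]
For Rademacher noise in $\ell_1^d$, we need $r\ge d/4$ whenever $t\ge d/4$. Let $f$ be the piecewise linear interpolation of $y^2$ at the integers, and put $F(x)=\sum_jf(x_j)$. We have $f(y+a)+f(y-a)-2f(y)\le2|a|$ for $|a|\le1$, so $\E F(N_\tau)\le\E\tau$. Now let $M$ reveal, one at a time, $d$ independent bounded symmetric coordinates with values in $\mathbb Z+\frac12$ and variance $t/d$. Then $\E F(M_d)=t+d/4$, and $F$ has a convex Lipschitz minorant that agrees with it on the range of $M_d$.

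Thus (c) is optimal up to the logarithm. We do not know whether the logarithm is needed, nor whether the exponent in (b) is optimal.
\end{remark}

\subsection{Fixing the number of steps}

For $\phi\in\Phi$, define
\[
\mathcal V_n(\phi):=\sup\E\,\phi\big(N_n/\sqrt n\big),
\qquad
\mathcal B(\phi):=\sup\E\,\phi\Big(\int_0^1v_s\dd\beta_s\Big).
\]
The first supremum is over all $\zeta$-walks. The second is over all filtered spaces with a real Brownian motion $\beta$ and all predictable $v$ with $\norm{v_s}\le1$.

\begin{theorem}[Invariance principle in every norm]\label{thm:fixed}
Let $\phi\in\Phi$ and $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item Assume $\E|\zeta|^q\le K^q$, where either $2<q\le3$, or $2<q\le4$ and $\zeta$ is symmetric. Then
\[
|\mathcal V_n(\phi)-\mathcal B(\phi)|\le C\,D\,K^2\,(d/n)^{1-2/q}.
\]
\item If $\zeta$ is Gaussian, then $0\le\mathcal B(\phi)-\mathcal V_n(\phi)\le C\,D\,d\log n/n$.
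\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:fixed} in Section~\ref{sec:fixed}. For $\phi=\norm\cdot$ it bounds the \emph{relative} error, because
\begin{equation}\label{eq:BD}
cD\le\mathcal B(\norm\cdot)\le D.
\end{equation}
The upper bound follows by approximation with simple integrands. For the lower bound, Lemma~\ref{lem:extra} provides a martingale $\sum_i\eps_iv_i(\eps_1,\dots,\eps_{i-1})$ with $\sum_i\norm{v_i}^2\le1$ and expected norm at least $cD$. After a perturbation, no $v_i$ vanishes. Run Brownian motion in direction $v_i/\norm{v_i}$ for time $\norm{v_i}^2$, and let $\eps_i$ be the sign of this increment. This produces $\sum_i|\gamma_i|\eps_iv_i$, and Jensen's inequality given the signs loses only a factor $\sqrt{2/\pi}$.

\subsection{Type and cotype with few steps}

Let $R_n$ be the supremum of $\E\norm{N_n}$ over all Rademacher walks.

\begin{theorem}[Tomczak-Jaegermann theorem for martingales]\label{thm:tj}
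In every $d$-dimensional normed space,
\begin{equation}\label{eq:Rn}
cD\sqrt n\le R_n\le D\sqrt n\qquad\text{for all }n\ge d.
\end{equation}
Moreover, for all $1<p\le2$,
\[
D_p\le C\,D_{p,d}\qquad\text{and}\qquad D^*_{p'}\le C\,D^*_{p',d}.
\]
\end{theorem}

\begin{proof}
The upper bound in \eqref{eq:Rn} is immediate. Theorem~\ref{thm:fixed}(a) and \eqref{eq:BD} give the lower bound for $n\ge k_0d$, with an absolute integer $k_0$. It extends to $n\ge d$ because $R_{k_0n}\le k_0R_n$.

Now consider a dyadic martingale $\sum_i\eps_iv_i$ with $\sum_i\norm{v_i}^p\le1$. Split it as $M'+M''$, according to whether $\norm{v_i}>d^{-1/p}$ or not. On every path, $M'$ has fewer than $d$ nonzero increments. Sampling it at these times gives a martingale with $d$ steps, so $\E\norm{M'}\le D_{p,d}$. The squared norms of the increments of $M''$ sum to at most $d^{1-2/p}$. Hence
\[
\E\norm{M''}\le Dd^{1/2-1/p}\le CR_d\,d^{-1/p}\le CD_{p,d}.
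\]
Lemma~\ref{lem:extra} now gives $D_p\le CD_{p,d}$. The standard duality argument \citep{pisier16} keeps the filtration fixed. It shows that $D^*_{p',n}(\X)$ and $D_{p,n}(\X^*)$ agree within a factor $2$, which yields the statement on cotype.
\end{proof}

For fixed $p$, the order $d$ is optimal: always $D_{p,n}\le n^{1/p'}$, whereas $D_p(\ell_1^d)\ge d^{1/p'}$. The minimax regret of online linear optimization over the unit ball of $\X^*$, with losses in the unit ball of $\X$, lies between $R_n$ and $2R_n$ \citep[see][]{sst}. By \eqref{eq:Rn}, it has order $D\sqrt n$ at every horizon $n\ge d$.

\section{A two-sided Fuk--Nagaev bound in every norm}

Fix $q>2$ and consider all martingales in $\X$ with $n$ steps such that, almost surely,
\begin{equation}\label{eq:mom}
\sum_{i=1}^n\E[\norm{\xi_i}^2\mid\F_{i-1}]\le\sigma^2
\quad\text{and}\quad
\sum_{i=1}^n\E[\norm{\xi_i}^q\mid\F_{i-1}]\le C_q^q.
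\end{equation}
Let $Q(u)$ be the smallest $s$ such that $\P[\max_k\norm{M_k}>s]\le u$ for all of them. This is the best confidence bound that \eqref{eq:mom} permits in the given space.

\begin{corollary}[Optimum Fuk--Nagaev bound]\label{cor:fn}
Let $n\ge d$, $0<u\le1/4$ and $0<\sigma n^{1/q-1/2}\le C_q\le\sigma$. Then
\[
\frac1{c_q}\Big(D\sigma+\sigma\sqrt{\log(2/u)}+\frac{C_q}{u^{1/q}}\Big)
\le Q(u)\le
D\sigma+\sigma\sqrt{2\log(2/u)}+c_q\frac{C_q}{u^{1/q}}.
\]
\end{corollary}

The lower restriction on $C_q$ costs nothing: otherwise H\"older's inequality lets us decrease $\sigma$. The new content is the lower bound $cD\sigma$. That smoothness can be made to enter upper bounds additively was observed by \citet{rs}, and we include a short argument for completeness.

\begin{proof}
\emph{Upper bound.} Put $\eta=D/(2\sigma)$ and
\[
U(x)=\sup\Big(\E\norm{x+M_m}-\eta\sum_i\E\norm{\xi_i}^2\Big),
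\]
where the supremum is over finitely valued martingales of any finite length. Then $U$ is $1$-Lipschitz, $U\ge\norm\cdot$ and $U(0)\le D^2/(4\eta)$. Concatenation gives $\E U(x+\xi)\le U(x)+\eta\E\norm\xi^2$ for centered, finitely valued $\xi$. By approximation, this holds for all centered $\xi\in L^2$.

Let $M$ satisfy \eqref{eq:mom}, and let $S$ be the martingale part in the Doob decomposition of $U(M_k)$, with $S_0=0$. Then $\norm{M_k}\le U(0)+\eta\sigma^2+S_k\le D\sigma+S_k$. Since $U$ is $1$-Lipschitz, $S$ satisfies \eqref{eq:mom} with $\sigma$ and $2C_q$. For such real martingales, \citet[Corollary~3.2]{rio} implies that $\max_kS_k\le\sigma\sqrt{2\log(2/u)}+c_qC_qu^{-1/q}$ with probability at least $1-u$.

\emph{First term.} Every Rademacher walk with $n$ steps, multiplied by $\sigma/\sqrt n$, satisfies \eqref{eq:mom}. With $s=Q(u)\sqrt n/\sigma\ge1$, every such walk therefore leaves the ball of radius $s$ with probability at most $1/4$. Restarting at the successive exit times gives $\P[\max_k\norm{N_k}>j(s+1)]\le4^{-j}$. Hence $R_n\le\frac43(s+1)\le3s$, and \eqref{eq:Rn} yields $Q(u)\ge cD\sigma$.

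\emph{Third term.} Take a single increment along a unit vector, equal to $\pm C_q(2u)^{-1/q}$ with probability $u$ each and to zero otherwise. It satisfies \eqref{eq:mom}, so $Q(u)\ge C_q(2u)^{-1/q}$.

\emph{Second term.} Let $k=\lfloor\frac14\log(1/u)\rfloor$. If $k=0$, this term is at most $CD\sigma$. If $k>n$, it is controlled by the third term, which is at least $\sigma k^{-1/2}e^{4k/q}$. Otherwise, take $k$ blocks of $m=\lfloor n/k\rfloor$ Rademacher variables. By the Paley--Zygmund inequality, each block sum is at least $\sqrt{m/2}$ with probability at least $1/24$. Since $24^{-k}>u$, we get $s\ge k\sqrt{m/2}\ge\frac12\sqrt{nk}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

As in \citet{pisier75}, we encode the extremal problem in a value function. The value function for walks satisfies an inequality at the scale of one step. To control arbitrary martingales, we need that inequality at infinitesimal scale, and we obtain it by smoothing. Smoothing of value functions is a standard tool in numerical stochastic control \citep{krylov99,bj}.

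Two features give our bounds. First, $2d$ Gaussian displacements smooth all directions at once, and we charge them to the number of steps. Second, in place of a Taylor expansion, we write the Gaussian kernel as a \emph{positive} mixture of translates of the one-step kernel, up to a small error. For subgaussian noise this error is exponentially small.

\subsection{Smoothing in all directions}

Define a real random variable $Y$ by $\E h(Y)=2\,\E\big[\zeta^2\int_0^1(1-s)h(s\zeta)\dd s\big]$. For convex Lipschitz $f\in C^2(\R)$, Taylor's formula reads
\begin{equation}\label{eq:taylor}
\E f(y+\zeta)-f(y)=\tfrac12\E f''(y+Y).
\end{equation}
Note that $\E|Y|^{q-2}\le\E|\zeta|^q$ for $q>2$.

By Lemma~\ref{lem:span}, there are $w_1,\dots,w_{2d}$ in the unit ball such that $vv^\top\preceq\sum_jw_jw_j^\top$ whenever $\norm v\le1$. For $L>0$, put
\[
Z:=\sqrt2\,L\sum_{j=1}^{2d}\gamma_jw_j .
\]
This Gaussian vector is nondegenerate. For every $\norm v\le1$, it has the law of $\sqrt2L\gamma v+Z_v$, where $Z_v$ is a centered Gaussian vector independent of $\gamma$.

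\begin{lemma}[Cost of smoothing]\label{lem:smooth}
Assume $\P[|Y|>L]\le1/2$. Let $U$ be convex and Lipschitz, with $\E U(x+\zeta v)\le U(x)+\eta$ for all $x$ and all $\norm v\le1$. Then $\tilde U:=\E U(\cdot+Z)$ satisfies
\[
U\le\tilde U\le U+32\eta dL^2 .
\]
Moreover, for every $x$ and $\norm v\le1$, there is a smooth $g:\R\to\R$ such that, for all $y$,
\begin{equation}\label{eq:g}
\tilde U(x+yv)=\E g(y+L\gamma),\qquad 0\le g''(y)\le20\eta,\qquad \E g''(y+Y)\le2\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $f:\R\to\R$ be convex and Lipschitz with $\E f(\cdot+\zeta)\le f+\eta$. Suppose first that $f$ is smooth. For an interval $I$, integrating \eqref{eq:taylor} over $I+[-L,L]$ gives $\int_If''\le4\eta(|I|+2L)$. Therefore
\[
0\le\Delta_zf(y):=f(y+z)+f(y-z)-2f(y)\le8\eta|z|(|z|+L).
\]
By mollification, this holds without the smoothness assumption. For $g=\E f(\cdot+L\gamma)$, we deduce
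\[
g-f=\tfrac12\E\Delta_{L\gamma}f\le8\eta L^2,
\qquad
g''=\frac{\E[(\gamma^2-1)\Delta_{L\gamma}f]}{2L^2}\le4\eta\,\E[\gamma^4+|\gamma|^3]\le20\eta .
\]
The vector $Z$ is a sum of $4d$ independent terms of the form $L\gamma w_j$. Applying the first bound to each of them gives $\tilde U\le U+32\eta dL^2$, while $U\le\tilde U$ is Jensen's inequality. For \eqref{eq:g}, take $f(y)=\E U(x+Z_v+yv)$, and use the second bound together with \eqref{eq:taylor} for $g$.
\end{proof}

\subsection{Deconvolving with a positive kernel}

We now show that the remaining Gaussian average in \eqref{eq:g} improves $20\eta$ to almost $2\eta$. The next lemma is a one-sided quantitative statement in the spirit of Wiener's Tauberian theorem.

\begin{lemma}[Positive deconvolution]\label{lem:dec}
Let $k\in\{1,2\}$ and let $J\ge1$ be an integer. Let $X$ be a random vector and $\Gamma$ a standard Gaussian vector in Euclidean $\R^k$. Suppose that $h$ is bounded and measurable, with $\E h(y+X)\le0$ for all $y$.
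\begin{enumerate}[label=(\roman*)]
\item If $|X|\le1$, then $\E h(\Gamma)\le c_J\norm h_\infty\E|X|^J$.
\item If $\E\exp(484J|X|^2)\le2$, then $\E h(\Gamma)\le4\norm h_\infty e^{-J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi$ be the density of $\Gamma$, and let $\Gamma'$ be an independent copy of $\Gamma$. Put $Tf(y)=\E f(y-X)$ and $m(z)=\E e^{X\cdot z}$ for $z\in\mathbb C^k$. Since $\varphi(y-s)=\varphi(y)\,\E e^{s\cdot(y+i\Gamma')}$, we have
\begin{equation}\label{eq:power}
(1-T)^j\varphi(y)=\varphi(y)\,\E\big[(1-m(y+i\Gamma'))^j\big].
\end{equation}
Set $\Theta=1-m(\Gamma+i\Gamma')$ and $\kappa=\sum_{j=0}^{J-1}(1-T)^j\varphi$, so that $\varphi=T\kappa+(1-T)^J\varphi$. By \eqref{eq:power}, the last term has $L^1$-norm at most $\E|\Theta|^J$.

The real part of $\sum_{j=0}^{J-1}\Theta^j$ is nonnegative if $|\Theta|\le1/2$. Otherwise it is at least $-\sum_{j=1}^{J-1}2^{-j}|2\Theta|^j\ge-|2\Theta|^J$. Hence the negative part of $\kappa$ satisfies $\int\kappa_-\le\E|2\Theta|^J$. By the hypothesis on $h$,
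\[
\int h\,T\kappa=\int\E h(y+X)\,\kappa(y)\dd y\le\norm h_\infty\int\kappa_- .
\]
We conclude that $\E h(\Gamma)\le2\norm h_\infty\E|2\Theta|^J$.

Let $R=|(\Gamma,\Gamma')|$, so that $|\Theta|\le R\,\E_X[|X|e^{|X|R}]$. In case (i), this gives $|\Theta|\le Re^R\,\E|X|$, and the claim follows from Jensen's inequality.

In case (ii), put $\alpha=1/(22\sqrt J)$. From $|X|R\le|X|^2/(2\alpha^2)+\alpha^2R^2/2$ and $s\le e^{s^2/2}$, we obtain $|\Theta|\le2\alpha Re^{\alpha^2R^2/2}$. The variable $R^2$ is chi-squared with at most four degrees of freedom, so $\E R^{2J}\le(4J)^J$ and $\E e^{J\alpha^2R^2}\le4$. The Cauchy--Schwarz inequality gives $\E|2\Theta|^J\le2(8\alpha\sqrt J)^J\le2e^{-J}$.
\end{proof}

\begin{lemma}[Infinitesimal inequality]\label{lem:hess}
In the setting of Lemma~\ref{lem:smooth}, we have $\partial_v^2\tilde U\le2\eta(1+\epsilon)\norm v^2$ for all $v$. Here, for any integer $J\ge1$, we may take
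\[
\epsilon=c_J\,\E\big[\min\{1,|Y|/L\}^J\big].
\]
If $\E\exp(484JY^2/L^2)\le2$, we may instead take $\epsilon=40e^{-J}$.
\end{lemma}

\begin{proof}
Let $\norm v=1$. By \eqref{eq:g}, $\partial_v^2\tilde U(x)=\E g''(L\gamma)$. For the first choice, apply Lemma~\ref{lem:dec}(i) with
\[
X=(Y/L)\mathbf 1_{|Y|\le L},\qquad h(y)=g''(Ly)-2\eta-20\eta\,\P[|Y|>L].
\]
For the second, apply Lemma~\ref{lem:dec}(ii) with $X=Y/L$ and $h(y)=g''(Ly)-2\eta$. In both cases, \eqref{eq:g} gives $\E h(y+X)\le0$ and $\norm h_\infty\le20\eta$.
\end{proof}

\subsection{Assembling the walk}

Fix $L$ with $\P[|Y|>L]\le1/2$, and fix $\epsilon$ as in Lemma~\ref{lem:hess}. We first prove the theorem with $r=32dL^2+\epsilon t$. Put $s=t+r$.

\paragraph{Step 1: One test function.}
Fix $\phi\in\Phi$. Let $W(a)$ be the supremum of $\E\phi(N_\tau)$ over $\zeta$-walks and bounded stopping times with $\E\tau\le a$. This function is finite and nondecreasing. It is also concave, since we can mix two stopped walks at time zero. Let $\eta\ge0$ be a supergradient of $W$ at $s$, and define
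\[
U_0=\phi,\qquad U_{k+1}(x)=\max\Big\{\phi(x),\ \max_{\norm v\le1}\E U_k(x+\zeta v)-\eta\Big\}.
\]
These functions belong to $\Phi$ and increase with $k$. Following measurable maximizers gives a stopped walk with
\[
U_k(0)=\E\phi(N_\tau)-\eta\,\E\tau\le W(s)-\eta s .
\]
Thus $U=\lim_kU_k$ is finite, dominates $\phi$, and satisfies the hypothesis of Lemma~\ref{lem:smooth}. Lemma~\ref{lem:hess} and Taylor's formula give
\[
\tilde U(x+y)\le\tilde U(x)+\tilde U'(x)y+\eta(1+\epsilon)\norm y^2 .
\]
We apply this to each increment of $M$. The linear terms have mean zero, so
\[
\E\phi(M_m)\le\E\tilde U(M_m)\le U(0)+32\eta dL^2+\eta(1+\epsilon)t=U(0)+\eta s\le W(s).
\]

\paragraph{Step 2: All test functions.}
The set $\{\phi\in\Phi:\phi(0)=0\}$ is convex, and compact under locally uniform convergence. The laws of $N_\tau$ with $\E\tau\le s$ form a convex set. The quantity $\E\phi(N_\tau)-\E\phi(M_m)$ is affine in each argument, and continuous in $\phi$ by dominated convergence. The minimax theorem \citep{fan} and Step~1 give
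\[
\sup_{N,\tau}\min_\phi\big(\E\phi(N_\tau)-\E\phi(M_m)\big)=\min_\phi\sup_{N,\tau}\big(\E\phi(N_\tau)-\E\phi(M_m)\big)\ge0 .
\]

\paragraph{Step 3: Choosing $L$.}
For (a), take $J=1$ and $L$ so large that $\epsilon\le\lambda$.

For (b), take $J=\lceil q\rceil$. Then $\epsilon\le c_qK^qL^{2-q}$ and $\P[|Y|>L]\le K^qL^{2-q}$. The choice $L=K(t/d)^{1/q}+(2K^q)^{1/(q-2)}$ gives the claim.

For (c), we have $\E e^{Y^2/(2K^2)}\le\E[\zeta^2e^{\zeta^2/(2K^2)}]\le4K^2$. By Jensen's inequality, $\E e^{Y^2/c_K}\le2$ for some $c_K$. Take $J=\lceil\log(2+t/d)\rceil$ and $L^2=484c_KJ$. Then $\P[|Y|>L]\le1/2$ and $\epsilon t\le40d$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:fixed}

We replace $\phi$ by $\sqrt n\,\phi(\cdot/\sqrt n)\in\Phi$ and work on the time interval $[0,n]$. Define
\[
B(t,x)=\sup\E\,\phi\Big(x+\int_0^tv_s\dd\beta_s\Big),\qquad
V(0,\cdot)=\phi,\quad V(k+1,x)=\max_{\norm v\le1}\E V(k,x+\zeta v),
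\]
and interpolate $V$ linearly between integer times. We have to estimate $(V(n,0)-B(n,0))/\sqrt n$.

Both functions belong to $\Phi$ for fixed $t$, are nondecreasing in $t$, and lie between $\phi$ and $\phi+D\sqrt t$. Concatenation of strategies shows that, for $\norm v\le1$ and $s>0$,
\begin{equation}\label{eq:dpp}
\E V(t,x+\zeta v)\le V(t+1,x),\qquad \E B(t,x+\sqrt s\gamma v)\le B(t+s,x).
\end{equation}
By Brownian scaling, an admissible integral for the horizon $t+s$, multiplied by $\sqrt{t/(t+s)}$, is admissible for the horizon $t$. Consequently,
\begin{equation}\label{eq:time}
B(t+s,x)-B(t,x)\le D(\sqrt{t+s}-\sqrt t)\le Ds/\sqrt{t+s}.
\end{equation}

\subsection{Heavy-tailed noise}

There is no such scaling argument for $V$. We bound its time increments by its distance from $B$, and then absorb that distance.

Put $\theta=K^2(d/n)^{1-2/q}$ and $L=K(n/d)^{1/q}$. Then $dL^2=\theta n$ and $K^qL^{2-q}=\theta$. Since $q\le4$, we also have $\theta\ge n^{-1/2}$. Let $r=A\theta n$, where the absolute constant $A\ge2$ is chosen at the end. The constants $C$ below do not depend on $A$. If $2r>n$, the claim follows from $|V-B|\le D\sqrt n$. We therefore assume $2r\le n$, so that $\P[|Y|>L]\le\theta\le1/2$. Note that $r\ge2$ and $1/r\le\theta$. Define the finite quantities
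\[
\mathcal E:=\sup_{0\le t\le n}\sqrt{t+r}\,\sup_x|V(t,x)-B(t,x)|,
\qquad
\Lambda(t):=\frac{D+\mathcal E/r}{\sqrt{t+r}} .
\]

\paragraph{Step 1: Regularity in time.}
Let $\rho$ have a fixed smooth density with compact support in $(0,1)$. For $H\in\{V,B\}$, put
\[
\bar H(t,x)=\E H(t+r\rho,x),\qquad \tilde H(t,x)=\E\bar H(t,x+Z).
\]
By \eqref{eq:time}, $H(\cdot,x)$ varies by at most $2r\Lambda(t)$ on $[t,t+r]$. This holds for all $t\ge0$ if $H=B$, and for $t\le n-r$ if $H=V$. Differentiating the density gives
\begin{equation}\label{eq:dt}
0\le\partial_t\bar H\le C\Lambda(t),\qquad|\partial_t^2\bar H|\le C\Lambda(t)/r\le C\theta\Lambda(t).
\end{equation}

\paragraph{Step 2: Comparing the two dynamics.}
In this step, let $t\le n-2r$ if $H=V$. For $\norm v\le1$, we have
\[
\E\bar H(t,x+\zeta v)\le\bar H(t,x)+C\Lambda(t).
\]
For $V$, this follows from \eqref{eq:dpp} and \eqref{eq:dt}. For $B$, letting $s\to0$ in \eqref{eq:dpp} gives $\frac12\partial_v^2\bar B\le\partial_t\bar B\le C\Lambda(t)$ in the sense of distributions, and we use Taylor's formula.

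Lemma~\ref{lem:smooth} thus applies with $\eta=C\Lambda(t)$, and yields
\begin{equation}\label{eq:cost}
\phi(x)\le\tilde H(t,x)\le H(t+r,x)+C\theta n\Lambda(t).
\end{equation}
With $g$ as in \eqref{eq:g}, put $G(y)=\E g''(y+L\gamma)$. Then $|G^{(j)}|\le C\Lambda(t)L^{-j}$ for $j=0,1,2$. Hence
\[
|\E G(Y)-G(0)|\le C\Lambda(t)\,\E\big[\min\{1,|Y|/L\}^j\big]
\]
with $j=1$ in general, and with $j=2$ if $\zeta$, and therefore $Y$, is symmetric. In either case $j\ge q-2$, so the right side is at most $C\theta\Lambda(t)$. Combining this with \eqref{eq:taylor} and \eqref{eq:dt}, we get
\begin{equation}\label{eq:cons}
\Big|\big[\E\tilde H(t,x+\zeta v)-\tilde H(t+1,x)\big]-\big[(\tfrac12\partial_v^2-\partial_t)\tilde H(t,x)\big]\Big|\le C\theta\Lambda(t).
\end{equation}

\paragraph{Step 3: Absorbing the error.}
For $H=V$, the first bracket in \eqref{eq:cons} is nonpositive, so the second is at most $C\theta\Lambda(t)$. It\^o's formula gives
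\[
B(k,x)\le\tilde V(k,x)+C\theta\int_0^k\Lambda(t)\dd t\qquad(k\le n-2r).
\]
For $H=B$, the second bracket is nonpositive, and induction on the integer $k$ gives
\[
V(k,x)\le\tilde B(k,x)+C\theta\sum_{j=0}^{k-1}\Lambda(j).
\]
For $k\le n$, both the integral and the sum are at most $Cn\Lambda(k)$. By \eqref{eq:cost},
\begin{align*}
B(k,x)&\le V(k+r,x)+C\theta n\Lambda(k)&&(k\le n-2r),\\
V(k,x)&\le B(k+r,x)+C\theta n\Lambda(k)&&(k\le n).
\end{align*}
Given $2r\le t\le n$, use the first line with $k=\lfloor t-2r\rfloor$ and the second with $k=\lceil t\rceil$. Monotonicity and \eqref{eq:time} show that
\[
|V(t,x)-B(t,x)|\le\frac{CDr}{\sqrt{t+r}}+C\theta n\Lambda(t).
\]
For $t<2r$, the same bound follows from $|V-B|\le D\sqrt t$. Therefore $\mathcal E\le CDr+(C/A)(Dr+\mathcal E)$. Choosing $A\ge2C$, we find that $\mathcal E$ is at most an absolute multiple of $D\theta n$. Since $|V(n,0)-B(n,0)|/\sqrt n\le\mathcal E/n$, this proves (a).

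\subsection{Gaussian noise}

Here we apply Lemma~\ref{lem:dec} in space and time together. Clearly $V(n,0)\le B(n,0)$. Extend $V$ by $V(t,x)=\phi(x)+t$ for $t<0$. Then $V$ is nondecreasing and $1$-Lipschitz in $t$, and its inequality in \eqref{eq:dpp} holds for all real $t$. Put $J=\lceil6\log n\rceil$, $L=\lceil44\sqrt J\rceil$ and
\[
\hat V(t,x)=\E V(t+\sqrt2L\gamma,\,x+Z).
\]
Fix $x$ and $\norm v\le1$. With $\gamma,\gamma',Z_v$ independent, let
\[
f(t,y)=\E V\big(t+L\gamma,\ x+Z_v+(y+L\gamma')v\big),\qquad h=\tfrac12\partial_y^2f-\partial_tf .
\]
The Lipschitz bounds give $|h|\le2$. Let $X=(-\Upsilon,\sqrt\Upsilon\gamma)$, where $\Upsilon$ is uniform on $[0,1]$ and independent of $\gamma$. By It\^o's formula and \eqref{eq:dpp},
\[
\E h\big((t,y)+X\big)=\E f(t-1,y+\gamma)-f(t,y)\le0 .
\]
As $\E e^{|X|^2/4}\le e^{1/4}\sqrt2\le2$, Lemma~\ref{lem:dec}(ii) applies to $X/L$. It gives
\[
(\tfrac12\partial_v^2-\partial_t)\hat V(t,x)=\E h\big((t,0)+L\Gamma\big)\le8e^{-J}.
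\]
For any admissible integral $I_t=\int_0^tv_s\dd\beta_s$, It\^o's formula now yields
\[
\E\hat V(L^2,I_t)\le\hat V(t+L^2,0)+8te^{-J}.
\]
We have $\E(\sqrt2L\gamma-L^2)_+\le Le^{-L^2/4}\le e^{-J}$. Together with convexity, this gives $\hat V(L^2,\cdot)\ge\phi-e^{-J}$. Moreover, $Z$ is the sum of $4dL^2$ admissible Gaussian steps. By \eqref{eq:dpp} and the Lipschitz bound in time,
\[
\hat V(t+L^2,0)\le V\big(t+(4d+2)L^2,0\big)+e^{-J}.
\]
With $t=(n-6dL^2)_+$, we conclude that
\[
B(t,0)\le V(n,0)+(8n+2)e^{-J}\le V(n,0)+1/n,
\]
the case $t=0$ being trivial. Finally, $B(n,0)-B(t,0)\le6DdL^2/\sqrt n$ by \eqref{eq:time}. This proves (b). \qed

\appendix
\section{Technical results}

Both lemmas below are known, and we include their short proofs. The first gives a volumetric spanner \citep{hk}, by the exchange argument of \citet{bmv}.

\begin{lemma}\label{lem:span}
There are $w_1,\dots,w_{2d}$ in the unit ball of $\X$ such that $vv^\top\preceq S:=\sum_jw_jw_j^\top$ for all $\norm v\le1$.
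\end{lemma}

\begin{proof}
Choose the $w_j$ to maximize $\det S$, and put $S'=S+vv^\top$. Removing one of the $2d+1$ vectors $w$ from $S'$ multiplies the determinant by $1-w^\top S'^{-1}w$. The numbers $w^\top S'^{-1}w$ sum to $d$. By maximality, the one belonging to $v$ is the smallest, so it is less than $1/2$. Thus $vv^\top\preceq S'/2$, which is the claim.
\end{proof}

The second combines the good-$\lambda$ method \citep{burk} with the renorming of \citet{pisier75}. A \emph{dyadic martingale} is a finite sum $M=\sum_i\eps_iv_i$, where $v_i$ is a function of $\eps_1,\dots,\eps_{i-1}$.

\begin{lemma}\label{lem:extra}
Let $1<p\le2$. Suppose that $\E\norm M\le A$ for every dyadic martingale with $\sum_i\norm{v_i}^p\le1$ on all paths. Then $D_p\le CA$. If $p=2$, some norm within a factor $\sqrt2$ of $\norm\cdot$ is $(2,CA)$-smooth.
\end{lemma}

\begin{proof}
Note that $A\ge1$, and put $\delta=1/(9A)$. For any dyadic martingale, let $M^*=\max_k\norm{M_k}$ and $S=(\sum_i\norm{v_i}^p)^{1/p}$. Start the martingale when its norm first exceeds $\lambda$, and stop it before the predictable sum $\sum_{i\le k}\norm{v_i}^p$ exceeds $(\delta\lambda)^p$. The hypothesis, applied conditionally, and Doob's inequality give
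\[
\P[M^*>2\lambda,\ S\le\delta\lambda]\le\frac{A\delta}{1-\delta}\,\P[M^*>\lambda]\le\frac18\,\P[M^*>\lambda].
\]
Integrating against $p\lambda^{p-1}\dd\lambda$ yields $\E\norm M^p\le A_1\E S^p$, with $A_1=8(9A)^p$.

Let $\psi(x)$ be the supremum of $\E[\norm{x+M}^p-2A_1S^p]$ over dyadic martingales. This function is convex, even and $p$-homogeneous, and $\norm x^p\le\psi(x)\le2\norm x^p$. Concatenation gives
\[
\psi(x+y)+\psi(x-y)\le2\psi(x)+4A_1\norm y^p .
\]
For centered $\xi$, Jensen's inequality gives $\E\psi(x-\xi)\ge\psi(x)$, and hence $\E\psi(x+\xi)\le\psi(x)+4A_1\E\norm\xi^p$. Iterating shows that $D_p^p\le4A_1$. For $p=2$, the required norm is $\sqrt\psi$.
\end{proof}

\end{document}
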